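\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\LARGE A Short Proof of the Bias Bound for\\[4pt] Mediation Analysis Synthetic Control}\bigskip

Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

{\small\noindent\textbf{Abstract:} The mediation analysis synthetic control (MASC) method of Mellace and Pasquini splits the effect of an intervention into a direct and an indirect part. It rests on a bias bound that vanishes as the pre-intervention period grows. We give a short, self-contained proof of this bound, with the original constant, for every even moment order. The sharp Rosenthal inequality, which earlier proofs import, is replaced by the fact that $1+u\le e^u$ holds coefficient by coefficient. Asymptotic unbiasedness needs only a variance calculation.}

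\section{Introduction}

The Synthetic Control Method (SCM) of \citet{AG} estimates a missing potential outcome by a weighted average of untreated units. \citet{ADH} show that, in a factor model, weights that fit a long pre-intervention period have a small bias. Their bound takes its constant from the sharp form of the inequality of \citet{Ros}, due to \citet{BU} and \citet{IS}. \citet{Liu} gives a compact version of the argument that still imports Rosenthal's inequality. \citet{BFR} and \citet{AZ} obtain related bounds under the stronger assumption of sub-Gaussian shocks. \citet{FP} study the bias that remains when the fit is imperfect. Finally, \citet{Spr} bounds the bias by a single Cauchy--Schwarz step, but in terms of the unobserved systematic misfit, which need not vanish when the observed fit is exact.

\citet{MP}, hereafter MP, carry the method over to mediation analysis. Their MASC weights also match the post-intervention value of a mediator. Their main result is an explicit bias bound under a finite even moment, from which the direct and indirect effect estimators are asymptotically unbiased. The proof follows \citet{ADH}. It solves for the imbalance in the loadings, diagonalizes the inverse Gram matrix of the factors, applies H\"older's inequality twice, invokes the sharp Rosenthal inequality, and estimates the two branches of the resulting maximum. The imported inequality carries work of its own: as \citet{Pin} explains, \citet{BU} derive it from a compound Poisson comparison theorem, cumulant expansions and log-convexity.

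We prove the same bias bound in three short steps, none of which relies on an outside theorem. A linear combination of the pre-intervention equations cancels the factors. One chain of inequalities between power series coefficients bounds the moments of the remaining noise and produces the Poisson constant. Centering the noise across donors then gives the bound. The last step also yields MP's factor ``number of donors minus one'', which their argument reaches only through a miscount.

The devices have antecedents. The linear combination, and the bound of a weighted average by a sum of $p$th powers, come from \citet{ADH}. The moment inequality we prove is known, and interpolation between the second and $p$th moments is already used by \citet{BU}. The step $1+u\le e^u$ is the one behind the inequality of \citet{Ben}. Reading even moments off power series is familiar from Khinchin's inequality (see, e.g., \citealp{HNT}), and centering at the sample mean from bounds on order statistics \citep{AGr}. Our contribution is to combine them into a complete elementary proof.

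Section~\ref{theor} states the result and comments on its assumptions, and Section~\ref{con} concludes. Appendix~\ref{main} contains the whole proof of the theorem. Appendices~\ref{total} and~\ref{other} apply it to MP's remaining estimators.

\section{The Bias of the MASC Estimators}\label{theor}

\subsection{Notation and theoretical framework}

Units $1,\dots,n$ are treated from date $T$ on. The other $N=J-n$ units, $n+1,\dots,J$, are the donors. Put $T_0=T-1$ and fix a date $t'\ge T$. Unless stated otherwise, $j$ ranges over the donors, $s$ over $\{1,\dots,T_0\}$, and $t$ over $\{1,\dots,T_0,t'\}$. For $d,d'\in\{0,1\}$, the potential mediators and outcomes are
\begin{align}
M_{it}(d)&=\gamma_t+\beta_tZ_i+\vartheta_t\varrho_i+\psi_td+\nu_{it},\label{M}\\
Y_{it}^{d,M_{d'}}&=\zeta_t+\eta_tX_i+\lambda_t\mu_i+\varphi_t(d)M_{it}(d')+\rho_t(M_{it}(d'))\,d+\epsilon_{it}.\label{Y}
\end{align}
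The observed covariates $X_i$ include $Z_i$. The row vectors $\lambda_t\in\mathbb R^F$ and $\vartheta_t$ are factors, $\mu_i$ and $\varrho_i$ are loadings, and $\epsilon_{it}$ and $\nu_{it}$ are shocks. Coefficients, factors and the functions $\rho_t$ are non-random. We observe $M_{it}=M_{it}(d)$ and $Y_{it}=Y_{it}^{d,M_d}$, where $d$ is the treatment status of unit $i$ at date $t$.

The total, direct and indirect effects on unit 1 at date $t'$ are
\[
\alpha=Y_{1t'}^{1,M_1}-Y_{1t'}^{0,M_0},\qquad
\theta=Y_{1t'}^{1,M_1}-Y_{1t'}^{0,M_1},\qquad
\delta=\alpha-\theta .
\]
MASC estimates $Y_{1t'}^{0,M_1}$ by $\hat Y_{1t'}^{0,M_1}=\sum_jw_jY_{jt'}$, and $\theta$ by $\hat\theta=Y_{1t'}-\hat Y_{1t'}^{0,M_1}$. The weights $W=(w_j)$ are random, and their dependence on the pre-intervention shocks is the source of the bias.

\begin{assumption}\label{fit}
Almost surely, $\sum_jw_jX_j=X_1$, $\sum_jw_jY_{js}=Y_{1s}$ for all $s$, and $\sum_jw_jM_{jt}=M_{1t}$ for all $t$.
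\end{assumption}

\begin{assumption}\label{fac}
Every entry of every $\lambda_t$ is at most $\bar\lambda$ in absolute value. The smallest eigenvalue of $G=\sum_s\lambda_s'\lambda_s$ is at least $T_0\underline\varsigma>0$.
\end{assumption}

\begin{assumption}\label{sho}
The shocks $\epsilon_{1t}$ and $\epsilon_{jt}$ have mean zero. The donors' pre-intervention shocks $\epsilon_{js}$ are mutually independent and have finite moments of an even order $p\ge2$.
\end{assumption}

\begin{assumption}\label{wei}
The weights are non-negative, sum to one, and satisfy $E(w_j\epsilon_{jt'})=0$ for all $j$.
\end{assumption}

Let $C(p)=E(\Pi-1)^p$, where $\Pi$ is Poisson with mean one, and set
\begin{gather*}
\bar\sigma^2=\max_j\frac1{T_0}\sum_sE\epsilon_{js}^2,\qquad
\bar\tau_p=\max_j\frac1{T_0}\sum_sE\epsilon_{js}^p,\\
h_p=\frac{F\bar\lambda^2}{\underline\varsigma}
\max\left\{\frac{\bar\tau_p^{1/p}}{T_0^{1-1/p}},\ \frac{\bar\sigma}{T_0^{1/2}}\right\}.
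\end{gather*}
We also write
\[
a_s=\lambda_{t'}G^{-1}\lambda_s',\qquad
\xi_j=\sum_sa_s\epsilon_{js},\qquad
R=\sum_jw_j\xi_j,
\]
so that $R$ is the term that MP call $R_{1t'}$.

\begin{theorem}
Under Assumptions \ref{fit}--\ref{wei}, $E(\hat\theta-\theta)=E(Y_{1t'}^{0,M_1}-\hat Y_{1t'}^{0,M_1})=ER$, and
\begin{align}
|E(\hat\theta-\theta)|&\le B_p:=C(p)^{1/p}(J-n-1)^{1/p}\,h_p,\label{bias}\\
E|R|&\le C(p)^{1/p}(J-n)^{1/p}\,h_p.\label{abs}
\end{align}
\end{theorem}

Assumption~\ref{sho} for any $p$ implies the same assumption for $p=2$. We therefore always have
\begin{equation}\label{two}
|E(\hat\theta-\theta)|\le\frac{F\bar\lambda^2}{\underline\varsigma}\,\bar\sigma\sqrt{\frac{J-n-1}{T-1}} .
\end{equation}
Since $h_2\le h_p$, for fixed $J$ this bound tends to zero whenever any $B_p$ does.

Assumptions \ref{fac}--\ref{wei} involve only the factors, the shocks and the weights. When they hold, we call the triple $(\lambda,\epsilon,W)$ \emph{regular} and write $B_p(\lambda,\epsilon,W)$ for its bound. We use the same language for other triples.

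The total effect is estimated by an ordinary SCM, $\hat\alpha=Y_{1t'}-\sum_jl_jY_{jt'}$, whose weights $L=(l_j)$ satisfy Assumption~\ref{fit} without the mediator constraint at $t'$. The indirect effect is estimated by $\hat\delta=\hat\alpha-\hat\theta$. Substituting \eqref{M} into \eqref{Y} gives an ordinary factor model,
\begin{equation}\label{red}
Y_{it}^{0,M_0}=\tilde\zeta_t+\tilde\eta_tX_i+\tilde\lambda_t\tilde\mu_i+\tilde\epsilon_{it},
\end{equation}
with $\tilde\lambda_t\tilde\mu_i=\lambda_t\mu_i+\varphi_t(0)\vartheta_t\varrho_i$ and $\tilde\epsilon_{it}=\epsilon_{it}+\varphi_t(0)\nu_{it}$. MP handle $\hat\alpha$ by citing \citet{ADH}, whose conditions make $(\tilde\lambda,\tilde\epsilon,L)$ regular. Under this regularity, Appendix~\ref{total} shows that
\begin{equation}\label{ind}
|E(\hat\alpha-\alpha)|\le B_p(\tilde\lambda,\tilde\epsilon,L),\qquad
|E(\hat\delta-\delta)|\le B_p(\tilde\lambda,\tilde\epsilon,L)+B_p(\lambda,\epsilon,W).
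\end{equation}
If $J$, $F\bar\lambda^2/\underline\varsigma$ and $\bar\sigma$ stay bounded for both triples, all three biases are thus $O(T^{-1/2})$, and
\[
\lim_{T\to\infty}E(\hat\alpha-\alpha)=\lim_{T\to\infty}E(\hat\theta-\theta)=\lim_{T\to\infty}E(\hat\delta-\delta)=0 .
\]

\subsection{Comparison with the original statement}

\textbf{Independence.} MP write independence across units and dates in pairwise notation. We read it as mutual independence, which their use of Rosenthal's inequality already requires over time. Our proof of \eqref{abs}, which suffices for the limits above, uses independence only within each donor.

\medskip\noindent\textbf{The number of donors.} MP print $E|R|\le B_p$ and deduce \eqref{bias}. In doing so they count the indices $n+1,\dots,J$ as $J-n-1$ terms. With the right count, their argument gives \eqref{abs}. The theorem recovers their printed constant for the bias, but for $E|R|$ the correction is needed.

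To see this, take $n=1$, $J=T=2$ and $\lambda_t=1$. Let $\epsilon_{11},\epsilon_{21}$ be independent fair signs, put $\mu_1=\epsilon_{21}$ and $\mu_2=\epsilon_{11}$, and set all other terms to zero. Each shock is independent of its own unit's loading, so MP's conditional mean restriction holds. The fit is exact and $B_p=0$, yet $E|R|=1$.

\medskip\noindent\textbf{Exogeneity of the weights.} MP's proof uses independence between the weights and the date-$t'$ shocks. Assumption~\ref{wei} contains the weaker condition that is actually needed. We list it explicitly because it does not follow from mean independence of each shock from its own unit's covariates, loading and mediator.

For example, take $n=1$, $J=3$ and $\lambda_t=1$. Let $\epsilon_{2t'}$ be a fair sign, let $(M_{1t'},M_{2t'},M_{3t'})=(\epsilon_{2t'},1,-1)$, and set the earlier mediators and all other terms of \eqref{Y} to zero. Matching the mediator forces $w_2=(1+\epsilon_{2t'})/2$, and the bias is $-1/2$ for every $T$.

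\section{Conclusions}\label{con}

The MASC bias bound follows from a linear identity, a comparison of power series coefficients and a centering. The comparison is needed only for $p>2$, where it improves the dependence on the number of donors. With the mediator removed, the same argument gives a self-contained proof of the bound of \citet{ADH}. Like the original results, ours assume an exact fit, which becomes more demanding as the pre-intervention period grows.

\section*{Appendix}
\appendix

\section{Bias of the ``Synthetic'' $Y_{1t'}^{0,M_1}$}\label{main}

\textbf{Step 1: cancel the factors.} Put $\Delta=\mu_1-\sum_jw_j\mu_j$ and
\begin{equation}\label{gap}
g_t=\lambda_t\Delta+\epsilon_{1t}-\sum_jw_j\epsilon_{jt}.
\end{equation}
Subtract the weighted donor equations \eqref{Y} from the equation for unit 1 with $d=0$. The intercepts, covariates and mediators cancel, so Assumption~\ref{fit} gives
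\[
g_s=0\ \text{ for all } s,\qquad g_{t'}=Y_{1t'}^{0,M_1}-\hat Y_{1t'}^{0,M_1}=\hat\theta-\theta .
\]
Since $\sum_sa_s\lambda_s=\lambda_{t'}G^{-1}G=\lambda_{t'}$,
\[
g_{t'}=g_{t'}-\sum_sa_sg_s
=R+\Big(\epsilon_{1t'}-\sum_jw_j\epsilon_{jt'}-\sum_sa_s\epsilon_{1s}\Big).
\]
The bracket has mean zero by Assumptions \ref{sho} and \ref{wei}, so $Eg_{t'}=ER$. By Assumption~\ref{fac},
$|a_s|\le\|\lambda_{t'}\|\,\|G^{-1}\|\,\|\lambda_s\|\le F\bar\lambda^2/(T_0\underline\varsigma)$. The definition of $h_p$ then gives, for every donor,
\begin{equation}\label{mom}
\sum_sE(a_s\epsilon_{js})^k\le h_p^k\qquad\text{for }k=2\text{ and }k=p.
\end{equation}
If $h_p=0$, then $R=0$ and we are done. Assume from now on that $h_p>0$.

\medskip\noindent\textbf{Step 2: compare coefficients.}

\begin{lemma}
Let $p\ge2$ be even and $0\le c\le1$. If $x_1,\dots,x_m$ are independent with mean zero, $\sum_iEx_i^2\le c$ and $\sum_iEx_i^p\le c$, then $E(\sum_ix_i)^p\le c\,C(p)$.
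\end{lemma}

\begin{proof}
For $2\le k\le p$ we have $\sum_iE|x_i|^k\le c$, because this sum is convex in $k$. Put
\[
u_i(z)=\sum_{k=2}^pE|x_i|^k\frac{z^k}{k!},\qquad f(z)=\sum_{k\ge2}\frac{z^k}{k!}=e^z-1-z,
\]
and let $[z^p]$ denote the coefficient of $z^p$. Then
\[
\frac{E(\sum_ix_i)^p}{p!}
\le[z^p]\prod_i(1+u_i)
\le[z^p]\,e^{\sum_iu_i}
\le[z^p]\,e^{cf}
\le c\,[z^p]\,e^{f}
=\frac{c\,C(p)}{p!}.
\]
The first inequality is the multinomial theorem, with independence and $Ex_i=0$. The next three hold because all the series have non-negative coefficients: $1+u_i$ is the start of the expansion of $e^{u_i}$; each coefficient of $\sum_iu_i$ is at most that of $cf$; and $c^r\le c$ in $e^{cf}=1+\sum_{r\ge1}c^rf^r/r!$. The equality holds because $e^{f(z)}=Ee^{z(\Pi-1)}$.
\end{proof}

For $p=2$ the lemma says only that variances add. Thus \eqref{two} and asymptotic unbiasedness do not need this step.

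\medskip\noindent\textbf{Step 3: remove the weights.} By \eqref{mom}, the lemma applies to the variables $a_s\epsilon_{js}/h_p$ with $c=1$. As $R$ is a convex combination of the $\xi_j$,
\[
(E|R|)^p\le ER^p\le\sum_jE\xi_j^p\le N\,C(p)\,h_p^p,
\]
which is \eqref{abs}.

For \eqref{bias}, subtract $\bar\xi=N^{-1}\sum_j\xi_j$, which has mean zero. With $i$ ranging over the donors,
\[
\xi_j-\bar\xi=\sum_{i,s}b_{ij}a_s\epsilon_{is},\qquad
b_{ij}=\mathbf 1\{i=j\}-\frac1N,\qquad
\sum_ib_{ij}^p\le\sum_ib_{ij}^2=1-\frac1N .
\]
By \eqref{mom}, for each $j$ the lemma applies to the variables $b_{ij}a_s\epsilon_{is}/h_p$ with $c=1-1/N$. As $R-\bar\xi$ is a convex combination of the $\xi_j-\bar\xi$,
\[
|ER|^p\le E(R-\bar\xi)^p\le\sum_jE(\xi_j-\bar\xi)^p\le(N-1)\,C(p)\,h_p^p .
\]
This proves the theorem.\qed

\section{Bias of the Total and Indirect Effects}\label{total}

Appendix~\ref{main} used the model only to obtain $g_s=0$ and to identify $g_{t'}$. It therefore proves the following for any regular triple and any random vector $\Delta$:
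\begin{equation}\label{rule}
\text{if the gap \eqref{gap} vanishes at every $s\le T_0$, then } |Eg_{t'}|\le B_p(\lambda,\epsilon,W).
\end{equation}
By \eqref{red} and the constraints on $L$, the difference $Y_{1t}^{0,M_0}-\sum_jl_jY_{jt}$ is such a gap for $(\tilde\lambda,\tilde\epsilon,L)$. At $t'$ it equals $\hat\alpha-\alpha$, which gives the first bound in \eqref{ind}. The second follows from $\hat\delta-\delta=(\hat\alpha-\alpha)-(\hat\theta-\theta)$.

One may instead impose regularity on the two equations separately, that is, on $(\lambda,\epsilon,L)$ and $(\vartheta,\nu,L)$. Let $g_t^L$ be the gap \eqref{gap} formed with $L$, and let $m_t^L=M_{1t}(0)-\sum_jl_jM_{jt}$, which by \eqref{M} is a gap for $(\vartheta,\nu,L)$. Both vanish before $T$, and $\hat\alpha-\alpha=g_{t'}^L+\varphi_{t'}(0)m_{t'}^L$. So \eqref{ind} holds with $B_p(\tilde\lambda,\tilde\epsilon,L)$ replaced by $B_p(\lambda,\epsilon,L)+|\varphi_{t'}(0)|B_p(\vartheta,\nu,L)$.

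\section{Bias of the ``Synthetic'' $Y_{1t'}^{1,M_0}$}\label{other}

When $n\ge2$, MP also estimate $Y_{1t'}^{1,M_0}$, in two stages. First, weights $K=(k_j)$ on the untreated units match $Z_1$ and all $M_{1s}$, and give $\hat M=\sum_jk_jM_{jt'}$. Second, weights $Q=(q_2,\dots,q_n)$ on the other treated units match $X_1$ and all $Y_{1s}$ and $M_{1s}$, and satisfy $\sum_{i=2}^nq_iM_{it'}=\hat M$. The estimate is $\hat Y_{1t'}^{1,M_0}=\sum_{i=2}^nq_iY_{it'}$.

As in MP, suppose that $\rho_{t'}$ is linear, say with slope $\kappa$. Suppose also that $(\vartheta,\nu,K)$ and $(\lambda,\epsilon,Q)$ are regular, the latter with units $2,\dots,n$ as donors. Let $g_t^Q$ and $m_t^K$ be defined as in Appendix~\ref{total}. Both vanish before $T$, and \eqref{Y} gives
\[
Y_{1t'}^{1,M_0}-\hat Y_{1t'}^{1,M_0}=g_{t'}^Q+(\varphi_{t'}(1)+\kappa)\,m_{t'}^K .
\]
Applying \eqref{rule} to each term,
\[
\big|E(Y_{1t'}^{1,M_0}-\hat Y_{1t'}^{1,M_0})\big|
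\le B_p(\lambda,\epsilon,Q)+|\varphi_{t'}(1)+\kappa|\,B_p(\vartheta,\nu,K).
\]
This bounds the bias of $Y_{1t'}-\hat Y_{1t'}^{1,M_0}$ as an estimator of the indirect effect under treatment. Adding the bound for $\hat\alpha$ covers the corresponding direct effect. Both bounds are $O(T^{-1/2})$ when the constants involved stay bounded.

\begin{thebibliography}{99}

\bibitem[Abadie et~al.(2010)]{ADH}
Abadie, A., A. Diamond, and J. Hainmueller (2010): ``Synthetic Control Methods for Comparative Case Studies: Estimating the Effect of California's Tobacco Control Program,'' \emph{Journal of the American Statistical Association}, 105, 493--505.

\bibitem[Abadie and Gardeazabal(2003)]{AG}
Abadie, A. and J. Gardeazabal (2003): ``The Economic Costs of Conflict: A Case Study of the Basque Country,'' \emph{American Economic Review}, 93, 113--132.

\bibitem[Abadie and Zhao(2021)]{AZ}
Abadie, A. and J. Zhao (2021): ``Synthetic Controls for Experimental Design,'' arXiv:2108.02196.

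\bibitem[Arnold and Groeneveld(1979)]{AGr}
Arnold, B.~C. and R.~A. Groeneveld (1979): ``Bounds on Expectations of Linear Systematic Statistics Based on Dependent Samples,'' \emph{Annals of Statistics}, 7, 220--223.

\bibitem[Ben-Michael et~al.(2021)]{BFR}
Ben-Michael, E., A. Feller, and J. Rothstein (2021): ``The Augmented Synthetic Control Method,'' \emph{Journal of the American Statistical Association}, 116, 1789--1803.

\bibitem[Bennett(1962)]{Ben}
Bennett, G. (1962): ``Probability Inequalities for the Sum of Independent Random Variables,'' \emph{Journal of the American Statistical Association}, 57, 33--45.

\bibitem[Bestsennaya and Utev(1991)]{BU}
Bestsennaya, E.~V. and S.~A. Utev (1991): ``Supremum of an Even Moment of Sums of Independent Random Variables,'' \emph{Siberian Mathematical Journal}, 32, 139--141.

\bibitem[Ferman and Pinto(2021)]{FP}
Ferman, B. and C. Pinto (2021): ``Synthetic Controls with Imperfect Pretreatment Fit,'' \emph{Quantitative Economics}, 12, 1197--1221.

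\bibitem[Havrilla et~al.(2021)]{HNT}
Havrilla, A., P. Nayar, and T. Tkocz (2021): ``Khinchin-Type Inequalities via Hadamard's Factorisation,'' arXiv:2102.09500.

\bibitem[Ibragimov and Sharakhmetov(2002)]{IS}
Ibragimov, R. and Sh. Sharakhmetov (2002): ``The Exact Constant in the Rosenthal Inequality for Random Variables with Mean Zero,'' \emph{Theory of Probability and Its Applications}, 46, 127--132.

\bibitem[Liu(2025)]{Liu}
Liu, Y. (2025): ``Synthetic Parallel Trends,'' arXiv:2511.05870.

\bibitem[Mellace and Pasquini(2019)]{MP}
Mellace, G. and A. Pasquini (2019): ``Mediation Analysis Synthetic Control,'' arXiv:1909.12073.

\bibitem[Pinelis(2015)]{Pin}
Pinelis, I. (2015): ``Exact Rosenthal-Type Bounds,'' \emph{Annals of Probability}, 43, 2511--2544.

\bibitem[Rosenthal(1970)]{Ros}
Rosenthal, H.~P. (1970): ``On the Subspaces of $L^p$ ($p>2$) Spanned by Sequences of Independent Random Variables,'' \emph{Israel Journal of Mathematics}, 8, 273--303.

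\bibitem[Spruk(2026)]{Spr}
Spruk, R. (2026): ``Synthetic Control under Out-of-Span Common Shocks: Diagnosis, Exposure Balance and Correction,'' arXiv:2610.05535.

\end{thebibliography}
\end{document}
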